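\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Loss}{\mathcal{L}}

\begin{document}

\title{\Large\bf Gradient-based variable sampling and minimax regression under log-concave designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient norms are widely used to score variables in nonparametric regression, but their guarantees rest on exact sparsity, independent or Gaussian covariates, or a source condition. This article removes these requirements for every log-concave design on a cube, however collinear. If variables are kept with probabilities proportional to their gradient norms, then $m$ variables on average lose at most $B^2/m$ in mean squared error, where $B$ is the sum of the norms. The underlying inequality is dimension-free and is optimal up to constants for every sequence of norms. Hard thresholding has no such guarantee. We then determine the minimax prediction risk, up to universal constants, as an explicit function of the gradient norms, whenever the dimension is at least the square of the number of active variables. It is attained adaptively by a kernel ridge estimator that uses at most $(\log n)^2$ variables. Sparsistency and an extension to general responses are also established.
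\end{abstract}

\section{Introduction}

A natural score for a variable in a regression function $f$ is the norm of the corresponding partial derivative. It needs no working model, it registers interactions of any order, and it is cheap to compute from a fitted function. For such scores to support high-dimensional analysis, two questions must be answered. How much is lost when variables are discarded on the basis of their gradient norms? And how many observations are needed to learn a function whose gradient norms have given sizes? Ideally, the answers should allow strongly dependent covariates and many weak effects.

For linear models both answers are classical. Maurey's argument \cite{Pisier} samples $m$ variables in proportion to their absolute coefficients and loses at most $\|\beta\|_1^2/m$, whatever the dependence among bounded covariates. It underlies the prediction rates over $\ell_1$ balls, which need neither exact sparsity nor a restricted eigenvalue condition \cite{RWY,RT}. The argument replaces $\beta$ by a sparse unbiased estimate, and it does not apply to a general function.

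For nonparametric models, Rosasco et al.\ \cite{Rosasco} proposed the sum of the gradient norms as a substitute for $\|\beta\|_1$. He, Wang and Lv \cite{HWL}, whose work is our starting point, fit a kernel ridge regression and hard-threshold its gradient norms. They prove sparsistency when the regression function lies in the reproducing kernel Hilbert space (RKHS) and obeys a source condition, and they leave functions outside the RKHS open. This case is essential. Members of the Gaussian RKHS are analytic and vanish at infinity, so under a design with a density no nonzero member has an uninformative variable. Other results on selection and minimax estimation assume exact sparsity and a regular design density \cite{CD,YT}, or use sample sizes polynomial in the dimension \cite{Zhu}.

A separate literature bounds the effect of dropping variables through Poincar\'e inequalities, for independent inputs \cite{SK,Lamboni} or Gaussian inputs \cite{Zahm}. Austin \cite{Austin} and Bouyrie \cite{Bouyrie} approximate functions with summable $L^1$ gradient norms under continuous product measures, using a number of variables exponential in the inverse accuracy. Learning under log-concave designs is studied in \cite{BK} for Euclidean Lipschitz functions, and low-degree approximation under dependent designs in \cite{CGMV}. To our knowledge, none of these works gives a counterpart of Maurey's bound for nonlinear functions of general log-concave covariates.

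This article answers both questions for every log-concave design on $[-1,1]^p$. Let $b_l$ be the $L^2$ norm of $\partial f/\partial x^l$, and let the set $\A$ contain each $l$ independently with probability $1-e^{-t_l}$. We prove that
\[
\E\Var\big(f(\bx)\mid \A,\bx^{\A}\big)\le\sum_{l=1}^p \frac{b_l^2}{t_l}.
\]
No eigenvalue, density bound or Poincar\'e constant appears. We then show that the minimax risk is governed by the root of
\[
n\varepsilon^2=\prod_{l=1}^p\Big(1+\frac{b_l}{\varepsilon}\Big),
\]
together with an explicit price for locating the variables. In particular, when $\sum_l b_l\le1$ and $p\ge 4n$, the minimax rate is $(\log n)^{-2}+(\log p/n)^{1/2}$, capped at one.

The proof shows that observing a few variables exactly is more informative than observing all of them under heavy Gaussian noise. Such comparisons with erasure channels, and their tensorization, come from information theory \cite{PW,MP}. Gaussian observations make the posterior strongly log-concave, as in stochastic localization \cite{Eldan}. The sharp rate also uses a monotonicity theorem of Klartag and Putterman \cite{KP}.

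Section 2 describes the method, and Section 3 gives its theory. Section 4 works out examples, Section 5 treats general responses, and Section 6 concludes. Proofs are in the Appendix.

\section{Proposed method}

\subsection{Regression and gradient norms}

We observe $n\ge4$ independent copies of $(\bx,y)$, where $\bx=(x^1,\dots,x^p)^T\in[-1,1]^p$ has an unknown law $\rho$ and
\[
y=f^*(\bx)+\epsilon,\qquad \E(\epsilon\mid\bx)=0 .
\]
Write $\|\cdot\|_2$ for the norm of $L^2(\rho)$ and $\|\cdot\|_n$ for its empirical version. Let $g_l^*=\partial f^*/\partial x^l$ and $b_l=\|g_l^*\|_2$. We call $b=(b_1,\dots,b_p)$ the gradient profile. The active set $\A^*=\{l:b_l>0\}$ has size $p_0$, which may equal $p$. For $v>0$, put
\[
B=\sum_l b_l,\qquad k(v)=\sum_l\min\{1,b_l/v\},\qquad N(v)=\prod_l(1+b_l/v).
\]
The loss from keeping only the variables in $\A$ is
\[
\Loss_f(\A)=\E\Var\big(f(\bx)\mid\bx^{\A}\big)=\inf_h\|f-h(\bx^{\A})\|_2^2 .
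\]
Throughout, $C$ and $c$ are positive universal constants, and $\asymp$ means equality up to such constants.

\subsection{Gradient-based sampling}

Algorithm 1 takes its first two steps from \cite{HWL} and randomizes the third.

\medskip
\noindent\fbox{\parbox{0.96\linewidth}{
{\bf Algorithm 1: Gradient-based sampling}\\
Step 1: Fit a smooth estimate $\widehat f$, for instance by kernel ridge regression.\\
Step 2: Differentiate it to get $\widehat g_1,\dots,\widehat g_p$.\\
Step 3: Keep each $l$ independently with probability $\min\{1,\|\widehat g_l\|_n/v\}$.}}
\medskip

Variables above the threshold $v$ are always kept. A large group of variables below it may jointly carry a strong effect through a common factor, and sampling retains a representative of such a group. With a Gaussian kernel in Step 1, the cost remains $O(n^3+n^2p)$.

\subsection{Refitting and tuning}\label{sec:tune}

For optimal prediction we tune the variables and their scales together. A model $\M=(\A,\omega,L)$ consists of an integer $1\le L\le\log n$, a set $\A$ with $|\A|\le L^2$, and scales $\omega_l\in[1/L,n]$ for $l\in\A$ that are integer powers of two. Set $m_l=\max\{1,\omega_l\}$ and $a_l=\min\{1,\omega_l\}$, and require $\sum_{l\in\A}a_l\le L$.

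Divide the range of each $x^l$, $l\in\A$, into $m_l$ equal intervals. In each resulting cell, rescale the variables affinely to $u^l\in[-1,1]$ and use
\[
K(u,u')=\exp\Big(\sum_{l\in\A}a_lu^lu'^l-L\Big),\qquad \lambda=e^{-14L}.
\]
Note that $K(u,u)\le1$. Suppose the cell contains $n_c\ge1$ of the first $\lfloor n/2\rfloor$ observations, with mean response $\bar y$. Let $\widehat h$ minimize
\[
\frac1{n_c}\sum_{i}\big(y_i-\bar y-h(u_i)\big)^2+\lambda\|h\|_K^2,
\]
where the sum is over these observations. On this cell, $\widehat f_\M$ is $\bar y+\widehat h$ truncated to $[-1,1]$. On an empty cell it is zero.

The remaining $n_2$ observations choose the model. For a given $\nu\ge0$, let $\widehat\M$ minimize
\begin{equation}\label{eq:crit}
\sum_{i>\lfloor n/2\rfloor}\big(y_i-\widehat f_\M(\bx_i)\big)^2+4\Delta(\M)+n_2\nu|\A|,
\end{equation}
where $\Delta(\M)=|\A|\log(2p)+\sum_{l\in\A}|\log_2\omega_l|+L$. Denote its fit by $\widehat f_\nu$ and its set of variables by $\widehat\A_\nu$. By construction, $|\widehat\A_\nu|\le(\log n)^2$.

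\medskip\noindent{\bf Remark 1:} Unlike Algorithm 1, this tuning step is a combinatorial search, and we do not claim that it is computationally efficient. The classes below contain smooth versions of noisy sparse parities, for which no algorithm with running time $p^{o(p_0)}$ is known.

\section{Optimality and sparsistency}

We work under the following assumptions.

\medskip\noindent{\bf Assumption 1:} The law $\rho$ is log-concave and supported in $[-1,1]^p$.

\noindent{\bf Assumption 2:} The function $f^*$ is continuously differentiable on the cube, and $|f^*|\le1$.

\noindent{\bf Assumption 3:} $\E(e^{a\epsilon}\mid\bx)\le e^{a^2/2}$ for all real $a$.
\medskip

Assumption 1 covers the uniform law on any convex subset of the cube, truncated Gaussian laws with any covariance, and the correlated designs simulated in \cite{HWL}. It allows singular laws, so variables may be exactly collinear. Assumption 2 involves no RKHS. Assumption 3 is the usual sub-Gaussian condition. The first theorem needs only Assumption 1.

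\begin{theorem}\label{thm:sample}
Suppose Assumption 1 holds, and let $f$ be continuously differentiable with gradient profile $b$. Let $\A$ contain each $l$ independently with probability $1-e^{-t_l}$, where $t_l\in[0,\infty]$. Then, with the convention $0/0=0$,
\begin{equation}\label{eq:main}
\E\Loss_f(\A)\le\sum_l b_l^2/t_l .
\end{equation}
In particular, the inclusion probabilities $\min\{1,b_l/v\}$ give
\[
\E|\A|=k(v),\qquad \E\Loss_f(\A)\le v\sum_{l:\,b_l<v}b_l\le v^2k(v).
\]
For $v=B/m$, these yield $\E|\A|\le m$ and $\E\Loss_f(\A)\le B^2/m$.
\end{theorem}

Theorem \ref{thm:sample} extends Maurey's bound to all smooth functions, with the same constant. It can be applied to the fitted function itself. Since $\Loss_f(\A)^{1/2}$ is a seminorm in $f$ bounded by $\|f\|_2$, we get the following guarantee, which does not require $\widehat g_l$ to estimate $g_l^*$.

\begin{corollary}
Under Assumption 1 and conditionally on the data, the output $\A$ of Algorithm 1 satisfies, for any $f^*\in L^2(\rho)$,
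\[
\big(\E\Loss_{f^*}(\A)\big)^{1/2}\le\|\widehat f-f^*\|_2+\Big(v\sum_{l:\,\|\widehat g_l\|_n<v}\frac{\|\widehat g_l\|_2^2}{\|\widehat g_l\|_n}\Big)^{1/2}.
\]
\end{corollary}

The next result shows that the bound is sharp for each profile, and that randomization is necessary.

\begin{theorem}\label{thm:sharp}
Fix any profile $b$, and let $f(\bx)=\sum_lb_lx^l$.

(i) For each $0<v\le B$, there is a design satisfying Assumption 1 under which $\Loss_f(\A)\ge v^2k(v)/18$ for every $\A$ with $|\A|\le k(v)/6$.

(ii) For each fixed $\A$, there is such a design with $\Loss_f(\A)=(\sum_{l\notin\A}b_l)^2/3$.
\end{theorem}

Part (i) applies even to subsets chosen with full knowledge of $f$ and $\rho$. Part (ii) applies to every deterministic rule based on the profile, including hard thresholding. For $b_l\equiv1/p$, such a rule can lose $1/12$ while keeping half of the variables. Sampling $m$ of them loses at most $1/m$.

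We now turn to estimation. Let $\varepsilon_n$ be the unique positive root of $n\varepsilon^2=N(\varepsilon)$, let $\tau_n=(\log(2p)/n)^{1/2}$, and define
\[
r_n(b)=\min\Big\{1,\ \varepsilon_n^2+\min\{B^2,\ \tau_n^2k(\tau_n)\}\Big\}.
\]
Let $\mathcal P(b)$ be the set of pairs $(\rho,f^*)$ that satisfy Assumptions 1 and 2 and whose profile is bounded entrywise by some permutation of $b$.

\begin{theorem}\label{thm:minimax}
(i) Under Assumption 3, for all $n\ge4$, $p$ and $b$,
\[
\sup_{\mathcal P(b)}\E\|\widehat f_0-f^*\|_2^2\le C\,r_n(b).
\]
(ii) If the noise is standard normal and $b$ has at most $\sqrt p$ nonzero entries, then
\[
\inf_{\widehat f}\sup_{\mathcal P(b)}\E\|\widehat f-f^*\|_2^2\ge c\,r_n(b).
\]
The lower bound $c\min\{1,\varepsilon_n^2\}$ holds without the restriction on $b$.
\end{theorem}

The term $\varepsilon_n^2$ is the cost of learning the function, and the other term is the cost of locating its variables. The estimator $\widehat f_0$ knows neither $b$ nor $\rho$, and the constants do not depend on $n$, $p$ or $b$. Exact selection requires in addition that no active variable be replaceable by the others.

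\medskip\noindent{\bf Assumption 4:} $\E\Var(f^*(\bx)\mid\bx^{-l})\ge\gamma_n>0$ for each $l\in\A^*$, where $\bx^{-l}$ omits $x^l$.

\begin{theorem}\label{thm:select}
Suppose Assumptions 1--4 hold and $0<\nu\le\gamma_n/(4p_0+4)$. Then
\[
P(\widehat\A_\nu\ne\A^*)\le C\,r_n(b)/\nu .
\]
\end{theorem}

Thus a suitable $\nu$ gives sparsistency whenever $(p_0+1)r_n(b)=o(\gamma_n)$. If $p_0$ and $B$ are bounded and $\gamma_n$ is bounded below, this condition is $\log p=o(n)$. Neither RKHS membership nor a source condition is needed.

\section{Theoretical examples}

This section evaluates the rate for specific profiles, with standard normal noise, and then examines Assumption 1.

\subsection{Exact sparsity}

Suppose $b$ has $p_0$ entries equal to one and the rest zero. If $\varepsilon_n\le1$, then $\varepsilon_n^{-p_0}\le n\varepsilon_n^2\le(2/\varepsilon_n)^{p_0}$. Otherwise $n\le2^{p_0}$. This gives the following.

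\begin{corollary}
Uniformly over $1\le p_0\le\sqrt p$, the minimax risk is of order
\[
\min\big\{1,\ n^{-2/(p_0+2)}+p_0\log(2p)/n\big\}.
\]
\end{corollary}

The form of this rate is known \cite{YT}. Here its constants do not depend on $p_0$, and the design need not have a density.

\subsection{Summable gradient norms}

Suppose only that $B\le1$. Then $N(\varepsilon)\le e^{1/\varepsilon}$, so $\varepsilon_n\le4/\log n$, and $\tau_n^2k(\tau_n)\le\tau_n$. For $p\ge4n$, both bounds are attained in order by the profile with $\lfloor\sqrt p\rfloor$ equal entries summing to one. Indeed, its entries are at most $n^{-1/2}\le\min\{\varepsilon_n,\tau_n\}$, so $N(\varepsilon_n)\ge2^{1/\varepsilon_n}$ and $k(\tau_n)=1/\tau_n$.

\begin{corollary}
For $p\ge4n$, the minimax risk under Assumptions 1 and 2 and the constraint $\sum_l\|g_l^*\|_2\le1$ is of order
\[
\min\big\{1,\ (\log n)^{-2}+(\log p/n)^{1/2}\big\}.
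\]
\end{corollary}

The second term is the rate for linear functions on an $\ell_1$ ball, so the whole price of nonlinearity is an additive term free of $p$. Theorem \ref{thm:sharp}(i) shows that order $(\log n)^2$ variables are necessary to attain this rate when $\log p\le n/(\log n)^4$. Faster decay gives faster rates. For $b_l=l^{-\alpha}$, $l\le\sqrt p$, with $\alpha>1$, the two terms become $(\log n)^{-2\alpha}$ and $(\log p/n)^{1-1/(2\alpha)}$, with constants depending on $\alpha$.

\subsection{The design assumption}

Log-concavity cannot simply be dropped. Under the uniform law on $([-1,-\frac12]\cup[\frac12,1])^p$, a smooth extension of $\prod_l\operatorname{sign}(x^l)$ has $b=0$, yet every proper subset of the variables has loss one.

Nor can bounded support be replaced by bounded variances. Take the density $e^{-x^1}/2$ on $\{|x^2|\le x^1\}$, and $f=\chi(x^1)x^2$ with $\chi$ a smooth bump supported beyond $R$. For $t_1=\infty$ and $t_2=1$, the left side of \eqref{eq:main} is at least $R^2/(3e)$ times the right side.

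\section{An extension: general responses}

Variables may affect the response through more than its mean. Suppose $y$ takes values in any measurable space and has a conditional density $q(y\mid\bx)$ that is positive and continuously differentiable in $\bx$. Score the variables by the Fisher informations
\[
J_l=\E\big(\partial\log q(y\mid\bx)/\partial x^l\big)^2,
\]
and measure the loss by the conditional mutual information $I(y;\bx\mid\bx^\A)$.

\begin{theorem}\label{thm:info}
Under Assumption 1, with $\A$ sampled as in Theorem \ref{thm:sample},
\[
\E\,I(y;\bx\mid\bx^\A)\le\frac12\sum_lJ_l/t_l .
\]
\end{theorem}

With $t_l$ proportional to $J_l^{1/2}$ and summing to $m$, at most $m$ variables on average retain all but $(\sum_lJ_l^{1/2})^2/(2m)$ of the information about $y$. This covers classification, heteroscedastic regression and multivariate responses.

\section{Summary}

Under log-concave designs on a cube, the gradient profile determines, in the worst case and up to constants, both the number of variables worth keeping and the attainable prediction error. To use the profile under collinearity, one must sample the variables below the threshold.

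Several questions remain. The constants in Theorem \ref{thm:minimax} are very large, unlike the constant in Theorem \ref{thm:sample}. The lower bounds use designs with repeated variables, and a particular design may allow a faster rate. It would also be useful to exploit higher-order gradients, and to find conditions under which the search in Section \ref{sec:tune} can be avoided.

\section*{Appendix: technical proofs}

We use that log-concavity is preserved by affine maps, by convolution and by conditioning on convex sets. We also use two classical inequalities. Suppose a probability measure is proportional to a log-concave measure times $\exp\{-\sum_l(x^l-\theta_l)^2/(2s_l)\}$. Then, for smooth $f$ and smooth $F>0$,
\begin{equation}\label{eq:BL}
\Var f\le\sum_ls_l\E(\partial_lf)^2,\qquad \Ent F\le\frac12\sum_ls_l\E\frac{(\partial_lF)^2}{F},
\end{equation}
where $\Ent F=\E F\log F-\E F\log\E F$. These are the Brascamp--Lieb and Bakry--\'Emery inequalities \cite{BL,BGL}. For a singular measure they are applied on its affine hull.

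The first lemma is taken from \cite{KP}. We include its short proof.

\begin{lemma}\label{lem:heat}
Let $z\in\mathbb R^d$ and $F\in\mathbb R$ be bounded random variables, and let $Z_s=z+W_s$ with $W$ an independent Brownian motion. Put $h_s(\theta)=\E(F\mid Z_s=\theta)$ and $\Phi(s)=\E h_s(Z_s)^2$. Then $\Phi'(s)=-\E|\nabla h_s(Z_s)|^2$ for $s>0$, and $\Phi(\infty)=(\E F)^2$. If $z$ is log-concave, then $\Phi$ is log-convex on $(0,\infty)$.
\end{lemma}

\noindent{\bf Proof.} Let $e^{-V}$ be the density of $Z_s$. Both $e^{-V}$ and $he^{-V}$ solve the heat equation, so $\partial_sh=\frac12\Delta h-\nabla V\cdot\nabla h$. For $s>0$, the spatial derivatives of $h$ and the Hessian of $V$ are bounded, which justifies integration by parts. If $\partial_s\psi=\frac12\Delta\psi-\nabla V\cdot\nabla\psi+\zeta$, it gives
\[
\frac{d}{ds}\E\psi^2=-\E|\nabla\psi|^2+2\E\psi\zeta .
\]
Taking $\psi=h$ gives $\Phi'$. The limit at infinity holds because $Z_s/\sqrt s$ becomes independent of $(z,F)$ in total variation.

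If $z$ is log-concave, then $V$ is convex. Take $\psi=\partial_ih$ and sum over $i$. With $\mathcal Dh=\Delta h-\nabla V\cdot\nabla h$, Bochner's identity gives
\[
\Phi''=\E\|\nabla^2h\|_{HS}^2+2\E\nabla h^T\nabla^2V\nabla h
=\E(\mathcal Dh)^2+\E\nabla h^T\nabla^2V\nabla h\ge\E(\mathcal Dh)^2 .
\]
Since $\Phi'=\E(h\,\mathcal Dh)$, the Cauchy--Schwarz inequality gives $(\Phi')^2\le\Phi\Phi''$. \hfill$\blacksquare$

\begin{lemma}\label{lem:compare}
Let $\bx$ have any law on $[-1,1]^p$, and sample $\A$ as in Theorem \ref{thm:sample} with $0<t_l<\infty$. Given $\sigma_l\ge0$, set $s_l=\sigma_l^2+(1+\sigma_l^2)/t_l$. With independent standard normal $G_l$, define
\[
O=\big(\A,(x^l+\sigma_lG_l)_{l\in\A}\big),\qquad Z=(x^l+\sqrt{s_l}\,G_l)_{l\le p}.
\]
Then $\E\Var(F\mid O)\le\E\Var(F\mid Z)$ for every bounded $F=F(\bx)$.
\end{lemma}

\noindent{\bf Proof.} First consider one variable $z\in[-1,1]$ and any bounded $F$ jointly distributed with it, in the notation of Lemma \ref{lem:heat}. Put $X=Z_{\sigma^2}$ and $H=\E(F\mid X)$. For $s>\sigma^2$, the variable $Z_s$ is $X$ plus independent noise of variance $s-\sigma^2$. Bayes' formula therefore gives
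\[
h_s'(Z_s)=\Cov(H,X\mid Z_s)/(s-\sigma^2).
\]
Given $(z,Z_s)$, the variable $X$ has variance at most $\sigma^2$ and mean $(1-\sigma^2/s)z+\sigma^2Z_s/s$. Hence $\Var(X\mid Z_s)\le1+\sigma^2$. Let $D(s)=\Phi(\sigma^2)-\Phi(s)=\E\Var(H\mid Z_s)$. By Lemma \ref{lem:heat} and Cauchy--Schwarz,
\[
D'(s)\le\frac{1+\sigma^2}{(s-\sigma^2)^2}\,D(s).
\]
Integrating from $s=\sigma^2+(1+\sigma^2)/t$ to infinity gives $D(s)\ge e^{-t}D(\infty)$. Equivalently,
\begin{equation}\label{eq:one}
(1-e^{-t})\E\Var(F\mid X)+e^{-t}\Var F\le\E\Var(F\mid Z_s).
\end{equation}

Now change $O$ into $Z$ one coordinate at a time. At step $l$, condition on the current observations of all other coordinates. The randomness used to observe $x^l$ is independent of these and of $\bx$. Thus \eqref{eq:one}, applied to the conditional law of $(x^l,F)$, shows that the step cannot decrease the expected conditional variance. \hfill$\blacksquare$

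\medskip\noindent{\bf Proof of Theorem \ref{thm:sample}.} Under Assumption 1, inequality \eqref{eq:BL} applies to the law of $\bx$ given $Z$. Averaging over $Z$ and using Lemma \ref{lem:compare}, we obtain
\begin{equation}\label{eq:master}
\E\Var(f\mid O)\le\sum_lb_l^2\Big(\sigma_l^2+\frac{1+\sigma_l^2}{t_l}\Big).
\end{equation}
The left side is a polynomial in the inclusion probabilities, so the bound extends to $t_l\in\{0,\infty\}$ by continuity. Taking $\sigma_l=0$ gives \eqref{eq:main}. The remaining claims follow from $-\log(1-q)\ge q$. \hfill$\blacksquare$

\medskip
For later use, take $t_l=b_l/B$. Then $\A$ is empty with probability $e^{-1}$, so
\begin{equation}\label{eq:poincare}
\Var f\le eB^2 .
\end{equation}
If $B=0$, this follows by taking $t=0$.

\medskip\noindent{\bf Proof of Theorem \ref{thm:sharp}.} We group the variables into \emph{blocks at level $v$}. Each $l$ with $b_l\ge v$ is a block by itself. The other nonzero entries are packed greedily into blocks with sums in $[v,2v)$, leaving a remainder with sum below $v$. Let $\beta_1,\dots,\beta_d\ge v$ be the block sums. Since $v\le B$, we have $d\ge1$, and so
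\begin{equation}\label{eq:blocks}
k(v)\le2d+1\le3d .
\end{equation}
Let $z_1,\dots,z_d$ be independent and uniform on $[-1,1]$. Set $x^l=z_i$ on block $i$, and $x^l=0$ elsewhere. A set of at most $k(v)/6$ variables misses at least $k(v)/6$ blocks, and each missed block contributes $\beta_i^2/3\ge v^2/3$. This proves (i). For (ii), set $x^l=0$ on $\A$ and $x^l=z_1$ off $\A$. \hfill$\blacksquare$

\medskip
The next lemma turns recovery from noisy variables into approximation in the RKHS.

\begin{lemma}\label{lem:approx}
Let $L\ge1$ be an integer, let $z$ be log-concave with $|z|^2\le L$, and let $F$ be a bounded centered random variable. Put $M(s)=\E\Var(F\mid z+W_s)$, $K(z,z')=e^{z\cdot z'-L}$ and $\lambda=e^{-14L}$. The minimizer $h_\lambda$ of $\E(F-h(z))^2+\lambda\|h\|_K^2$ satisfies
\[
\E(F-h_\lambda(z))^2\le C\sum_{j=1}^Le^{-j}M(j/L)+Ce^{-2L}\Var F .
\]
\end{lemma}

\noindent{\bf Proof.} Let $\varphi(z)=\E(F\mid z)-h_\lambda(z)$, which is bounded, and let $A=\E\varphi^2+\lambda\|h_\lambda\|_K^2$. The normal equation is $\E[\varphi(z)K(z,\cdot)]=\lambda h_\lambda$. With $z'$ an independent copy of $z$, it gives
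\[
A=\E(\varphi F),\qquad \E[\varphi(z)\varphi(z')K(z,z')]=\lambda^2\|h_\lambda\|_K^2\le\lambda A .
\]
Let $\Phi(s)=\E[\E(\varphi\mid Z_s)^2]$, so that $\Phi\le A$. We first bound $\Phi(1)$.

Write $\E_\theta$ for expectation over a standard normal vector $\theta$, and put $\mu=\E z$ and $H(\theta)=\E[\varphi(z)e^{\theta\cdot z-|z|^2/2}]$. Then
\[
\E_\theta H^2=\E[\varphi(z)\varphi(z')e^{z\cdot z'}]\le e^L\lambda A,\qquad
\E_\theta[H^2e^{-2\theta\cdot\mu}]\le A\,\E e^{2|z-\mu|^2}\le Ae^{8L},
\]
where the second bound uses $H^2\le A\,\E e^{2\theta\cdot z}$. By Jensen's inequality, the density of $Z_1$ relative to the standard normal law is at least $e^{\theta\cdot\mu-L/2}$. Cauchy--Schwarz now gives
\[
\Phi(1)\le e^{L/2}\E_\theta[H^2e^{-\theta\cdot\mu}]\le e^{5L}\sqrt\lambda\,A=e^{-2L}A .
\]
By the log-convexity in Lemma \ref{lem:heat}, $\Phi(j/L)\le e^{-2j}A$ for $0\le j\le L$.

Let $\E_j$ denote conditional expectation given $(Z_s)_{s\ge j/L}$. On functions of $(z,F)$ it agrees with conditioning on $Z_{j/L}$, and $\E_0\varphi=\varphi$. Telescoping gives
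\begin{align*}
A&=\sum_{j=1}^L\E\big[(\E_{j-1}\varphi-\E_j\varphi)(F-\E_jF)\big]+\E[F\,\E_L\varphi]\\
&\le\sqrt A\,\Big(\sum_{j=1}^Le^{1-j}M(j/L)^{1/2}+e^{-L}(\Var F)^{1/2}\Big).
\end{align*}
Another use of Cauchy--Schwarz bounds $A$ by the claimed quantity. Finally, $\E(F-h_\lambda)^2=M(0)+\E\varphi^2\le M(1/L)+A$. \hfill$\blacksquare$

\begin{lemma}\label{lem:model}
Suppose Assumptions 1--3 hold and $\|g_l^*\|_2\le b_l$ for all $l$. There is a model $\M$ with $\A\subset\{l:b_l>0\}$ such that
\[
\E\|\widehat f_\M-f^*\|_2^2+\Delta(\M)/n\le C\,r_n(b).
\]
\end{lemma}

\noindent{\bf Proof.} Write $\tau=\tau_n$. The empty model with $L=1$ fits a truncated sample mean. By \eqref{eq:poincare}, it makes the left side at most $C\min\{1,B^2+1/n\}$. Since $\varepsilon_n^2\ge1/n$, this suffices if $B<\tau$, or if $r_n(b)$ exceeds a positive universal constant. So assume $B\ge\tau$. Then $k(\tau)\ge1$ and $\tau^2k(\tau)\le B^2$.

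\emph{Choice of scales.} Let $C_1=1+2e^{225}$, and set
\[
v=\max\{C_1\varepsilon_n,\tau\},\quad k=k(v),\quad L=\lceil8k\rceil,\quad w=\max\{\tau,v/L\},\quad R=v^2+\tau^2k(\tau).
\]
Then $w\le v$ and $R\le C(\varepsilon_n^2+\tau^2k(\tau))$. Let $q_l=\min\{1,b_l/w\}$, and let $\omega_l$ be the least integer power of two that is at least $\max\{b_l,w\}/v$. Define $m_l$ and $a_l$ as in Section \ref{sec:tune}. From the definitions,
\begin{equation}\label{eq:scales}
\frac{b_l}{m_lv}\le q_la_l\le2\min\{1,b_l/v\},\qquad \sum_l\frac{b_l}{m_l}\le vk .
\end{equation}
Sample $\A$ with probabilities $q_l$. If $m_l>1$, then $b_l>v$ and $q_l=1$. So the partition does not depend on $\A$, and it has $Q\le2^kN(v)$ cells.

For $u\ge0$, convexity gives $e^{225\min\{1,u\}}\le1+e^{225}\min\{1,u\}$, and hence $(1+u)e^{225\min\{1,u\}}\le1+C_1u$. It follows that
\begin{equation}\label{eq:cells}
Q\lambda^{-2}\le e^{28}e^{225k}N(v)\le e^{28}N(v/C_1)\le e^{28}n\varepsilon_n^2 .
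\end{equation}
If $L>\log n$ or some $\omega_l>n$, then \eqref{eq:cells} gives $r_n(b)\ge e^{-28}$, a case already covered. We therefore assume neither occurs.

\emph{Approximation.} In each cell of positive probability, the rescaled design $u$ is log-concave on the cube, and $\partial f^*/\partial u^l=g_l^*/m_l$. Let $z=(\sqrt{a_l}\,u^l)_{l\in\A}$, and let $\bar M_\A(s)$ be the $\rho$-weighted average over cells of $\E\Var(f^*\mid z+W_s)$. Apply \eqref{eq:master} in each cell with $\sigma_l^2=s/a_l$, and average. By \eqref{eq:scales},
\[
\E_\A\bar M_\A(s)\le\sum_{l:\,b_l>0}\frac{b_l^2}{m_l^2}\Big(\frac{2s}{q_la_l}+\frac{1\{q_l<1\}}{q_l}\Big)\le2sv^2k+w\sum_{l:\,b_l<w}b_l .
\]
The last term is at most $\tau^2k(\tau)$ if $w=\tau$, and at most $v^2k/L\le v^2$ if $w=v/L$. Thus $\E_\A\bar M_\A(j/L)\le(j+1)R$. Also $\E|\A|=k(w)\le\min\{k(\tau),Lk\}$ and $\E\sum_{l\in\A}a_l\le2k$. Three applications of Markov's inequality, each at four times the mean, give a set $\A$ with
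\[
|\A|\le\min\{4k(\tau),L^2\},\qquad\sum_{l\in\A}a_l\le L,\qquad\sum_{j=1}^Le^{-j}\bar M_\A(j/L)\le CR .
\]
Fix this set. Since $\omega_l\ge1/L$, it defines an admissible model $\M$, and by \eqref{eq:cells},
\[
\Delta(\M)\le4n\tau^2k(\tau)+L^2\log_2L+\log_2Q+L\le CnR .
\]
In each cell, let $\bar f$ be the mean of $f^*$, and apply Lemma \ref{lem:approx} to $F=f^*-\bar f$. By \eqref{eq:poincare}, Minkowski's inequality and \eqref{eq:scales}, the average of $\Var F$ over cells is at most $e(vk)^2$. Therefore the piecewise function $f_\lambda=\bar f+h_\lambda$ satisfies
\[
\|f_\lambda-f^*\|_2^2\le CR+Ce^{-2L}v^2k^2\le CR .
\]

\emph{Estimation.} Condition on the count $n_c\ge1$ in a cell. Let $P_c$ be the empirical average there, $K_u=K(u,\cdot)$ and $\widehat T=P_c(K_u\otimes K_u)$. The empirical normal equation gives
\[
(\widehat T+\lambda)(\widehat h-h_\lambda)=\big\{P_c[(y-\bar f-h_\lambda(u))K_u]-\lambda h_\lambda\big\}+(\bar f-\bar y)P_cK_u .
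\]
The term in braces is a centered average. Within the cell, $\E(y-\bar f-h_\lambda)^2\le\Var y\le2$. Thus each term on the right has expected squared norm at most $2/n_c$. Since $K(u,u)\le1$,
\[
\E\sup_u|\bar y+\widehat h(u)-\bar f-h_\lambda(u)|^2\le C/(n_c\lambda^2).
\]
An empty cell has squared error at most one, and truncation cannot increase the error. A cell of probability $\rho_c$ satisfies $\E[\rho_c/(n_c+1)]\le2/n$. Summing over cells and using \eqref{eq:cells},
\[
\E\|\widehat f_\M-f^*\|_2^2\le2\|f_\lambda-f^*\|_2^2+CQ/(n\lambda^2)\le CR .
\]
This completes the proof. \hfill$\blacksquare$

\medskip\noindent{\bf Proof of Theorem \ref{thm:minimax}(i) and Theorem \ref{thm:select}.} We use the standard argument for complexity penalties \cite{Barron}. First,
\[
\sum_\M e^{-\Delta(\M)}\le\frac1{e-1}\Big(1+\frac1{2p}\sum_{j\in\mathbb Z}e^{-|j|}\Big)^p\le2 .
\]
Condition on the first half of the sample. Let $d_\M=\widehat f_\M-f^*$, and let $U_\M$ be the sum of $d_\M(\bx_i)^2-2\epsilon_id_\M(\bx_i)$ over the second half. By Assumption 3 and $|d_\M|\le2$,
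\[
\E e^{-U_\M/4}\le\big(\E e^{-d_\M(\bx)^2/8}\big)^{n_2}\le e^{-n_2\|d_\M\|_2^2/16}.
\]
Summing over models with weights $e^{-\Delta(\M)}$ and applying Jensen's inequality, we get
\[
\E\big[n_2\|d_{\widehat\M}\|_2^2/16-U_{\widehat\M}/4-\Delta(\widehat\M)\big]\le\log2 .
\]
By \eqref{eq:crit}, $\widehat\M$ minimizes $U_\M+4\Delta(\M)+n_2\nu|\A|$. Comparing it with the model of Lemma \ref{lem:model} yields
\begin{equation}\label{eq:oracle}
\E\big[\|\widehat f_\nu-f^*\|_2^2/4+\nu(|\widehat\A_\nu|-|\A|)\big]\le C\,r_n(b).
\end{equation}
Since $r_n$ is invariant under permutations, the case $\nu=0$ is Theorem \ref{thm:minimax}(i).

For Theorem \ref{thm:select}, take $b$ to be the true profile. Then $|\A|\le p_0$, so \eqref{eq:oracle} holds with $p_0$ in place of $|\A|$. If $\widehat\A_\nu=\A^*$, the bracket is nonnegative. If $\widehat\A_\nu$ strictly contains $\A^*$, it is at least $\nu$. If $\widehat\A_\nu$ misses an active variable, it is at least $\gamma_n/4-\nu p_0\ge\nu$ by Assumption 4. Markov's inequality finishes the proof. \hfill$\blacksquare$

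\medskip\noindent{\bf Proof of Theorem \ref{thm:minimax}(ii).} We use Fano's inequality in the following form \cite{CGZ}. Fix a design and a prior on $f^*$ under which every $L^2(\rho)$ ball of radius $\delta$ has mass at most $\eta<1$, and $\|f^*\|_2\le a_*$. Then any estimator is within $\delta$ of $f^*$ with probability at most
\begin{equation}\label{eq:fano}
(na_*^2/2+\log2)/\log(1/\eta).
\end{equation}
It suffices to prove the two terms of $r_n(b)$ separately, each capped at one.

\emph{The term $\varepsilon_n^2$.} Two constant functions give the lower bound $c/n$. So we may assume that $N(\varepsilon_n)=n\varepsilon_n^2$ exceeds a large constant. Since $N(v)\le e^{B/v}$, this implies $\varepsilon_n\le B$. Take the blocks and the design from the proof of Theorem \ref{thm:sharp} at level $v=\varepsilon_n$. Define $\bar z_i(\bx)=\sum b_lx^l/\beta_i$, summing over block $i$, so that $\bar z_i=z_i$ almost surely.

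Let $\Gamma$ be the set of $\alpha\in\mathbb Z^d$ with $0\le\alpha_i\le8\beta_i/v$, and let $T=|\Gamma|$. In each block, $\prod(1+b_l/v)\le1+\lfloor8\beta_i/v\rfloor$, because the product is at most $e^2$ for a block with several members. The remainder contributes a factor at most $e$. Hence $T\ge n\varepsilon_n^2/e$. For a standard normal $\xi=(\xi_\alpha,\xi'_\alpha)_{\alpha\in\Gamma}$, put
\[
H_\xi(z)=T^{-1/2}\sum_{\alpha\in\Gamma}\big\{\xi_\alpha\cos(\pi\alpha\cdot z)+\xi'_\alpha\sin(\pi\alpha\cdot z)\big\},\qquad f_\xi=a\sin H_\xi(\bar z),
\]
where $a=c_0\min\{1,v\}$ and $c_0\le1/(16\pi)$. The event $|\xi|^2\le4T$ has probability at least $1/2$. On it, orthogonality gives $\|\partial_iH_\xi\|_2\le16\pi\beta_i/v$, so $\|\partial_lf_\xi\|_2\le b_l$. Our prior is the law of $f_\xi$ given this event.

Fix any function $h$, and let $\psi(\xi)=\|\sin H_\xi-h\|_2$. This map is $T^{-1/2}$-Lipschitz, so $\Var\psi\le1/T$. For each $z$, $H_\xi(z)$ is standard normal, so $\E\psi^2\ge(1-e^{-2})/2$. Thus $\E\psi\ge0.6$ for large $T$, and Gaussian concentration gives $P(\psi\le0.1)\le e^{-T/8}$. Apply \eqref{eq:fano} with $\delta=a/10$, $\eta=2e^{-T/8}$ and $a_*=a$. Since $na^2\le c_0^2eT$, the bound is at most $1/2$ for small $c_0$ and large $T$. The risk is therefore at least $c\min\{1,\varepsilon_n^2\}$.

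\emph{The selection term.} If $p$ is bounded, this term is at most $C/n$. So assume that $p$ is large and $B>0$. Let $v=\min\{\tau_n,B\}$, so that the term equals $v^2k(v)$, and form the $d$ blocks at level $v$. The $p$ variables can hold $J=\lfloor\sqrt p\rfloor$ disjoint copies of every block. Let all variables in copy $j$ of block $i$ equal $z_{ij}$, where the $z_{ij}$ are independent and uniform on $[-1,1]$, and set the other variables to zero. Define the weighted averages $\bar z_{ij}$ as above. For $\mathbf j$ uniform on $\{1,\dots,J\}^d$, let
\[
f_{\mathbf j}=\sin\Big(a\sum_{i=1}^d\bar z_{ij_i}\Big),\qquad a=c_0\min\{v,d^{-1/2}\}.
\]
Since $a\le\beta_i$, the profile of $f_{\mathbf j}$ is bounded by a permutation of $b$. Also $\|f_{\mathbf j}\|_2^2\le a^2d$. The inner product $\E(f_{\mathbf j}z_{ij})$ vanishes unless $j=j_i$, in which case it equals
\[
\E[z_{11}\sin(az_{11})]\,(\E\cos(az_{11}))^{d-1}\ge0.3a\,(1-a^2d/6)\ge a/4 .
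\]
By Bessel's inequality, $\|f_{\mathbf j}-f_{\mathbf j'}\|_2^2\ge\frac38a^2\,|\{i:j_i\ne j_i'\}|$. Hence two members of a ball of radius $\delta=a\sqrt d/5$ agree in at least $d/2$ positions, and the ball has prior mass at most $\eta=2^dJ^{-d/2}$. Since $na^2d\le c_0^2d\log(2p)$, the bound \eqref{eq:fano} is at most $1/2$ for small $c_0$ and large $p$. By \eqref{eq:blocks}, the risk is at least $\delta^2/2\ge c\min\{1,v^2k(v)\}$. \hfill$\blacksquare$

\medskip\noindent{\bf Proof of Theorem \ref{thm:info}.} We pass from variance to entropy as in \cite{MP}. Fix $y$, and let $F(\bx)=q(y\mid\bx)/q(y)$, where $q(y)$ is the marginal density. Then $F$ has mean one and is bounded away from zero and infinity. For $a\in[0,1]$, let $F_a=1+a(F-1)$ and $H_a=(F-1)/F_a$, and let $\E_a$ refer to the design $F_a\rho$. For any randomized observation $Y$ of $\bx$, Taylor's formula for $u\log u$ gives
\[
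\Ent\E(F\mid Y)=\int_0^1(1-a)\,\E\frac{(\E(F\mid Y)-1)^2}{\E(F_a\mid Y)}\,da=\int_0^1(1-a)\,\E_a\big[\E_a(H_a\mid Y)^2\big]\,da .
\]
Lemma \ref{lem:compare} holds for every design, including $F_a\rho$. With $\sigma_l=0$ and $0<t_l<\infty$, it gives $\Ent\E(F\mid O)\ge\Ent\E(F\mid Z)$. Hence, by \eqref{eq:BL},
\[
\Ent F-\Ent\E(F\mid O)\le\E\Ent(F\mid Z)\le\frac12\sum_l\frac1{t_l}\E\frac{(\partial_lF)^2}{F}.
\]
The resulting bound extends to $t_l\in\{0,\infty\}$ by continuity. Multiplying by $q(y)$ and integrating over $y$ proves the theorem. \hfill$\blacksquare$

\end{document}
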